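\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Mean}{\operatorname{Mean}}
\newcommand{\FP}{\mathcal F}
\newcommand{\D}{\mathcal D}

\begin{document}
\title{What Algebra Can a Confidence Band Detect?\\Universality of Mean Multiparameter Persistence Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiparameter persistence modules can be far more complicated than barcodes. A confidence band for their mean landscape, however, sees only ranks along diagonal lines, and only approximately and on average. We ask when such a band can certify algebraic complexity, and we determine how many parameters and landscape levels this takes. With one level, or with two parameters, every landscape is that of a direct sum of intervals. With three parameters, two levels can certify indecomposable summands of any dimension, yet carry no information on the coefficient field. Three levels are universal: every mean landscape over one field is a limit of mean landscapes over another exactly when the first field embeds locally in the second. When all levels are available, a band of fixed width can certify arbitrarily large indecomposable summands. We also give two short linear inequalities that turn bands into lower confidence bounds on the probability of not being interval decomposable. One applies in two parameters, using two normalizations of the axes.
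\end{abstract}

\section{Introduction}

\emph{Persistent homology} records how the homology of a space changes along a filtration. With one filtration parameter, the resulting \emph{persistence module} is a direct sum of intervals, and its barcode does not reveal the field over which the linear algebra was done. With several parameters, indecomposable modules can have any dimension and come in continuous families \cite{CZ09}. Complicated summands also occur in data: many bifiltrations of large random samples are unlikely to be interval decomposable \cite{AKS24}.

Statistical analysis usually replaces a module by a vector such as its \emph{persistence landscape} \cite{Bub15,Vip20}. Garc\'ia-Redondo, Monod and Wang \cite{GMW25}, extending \cite{CFL14}, construct confidence bands for the mean of a random multiparameter landscape. Their argument uses only that landscapes are bounded and Lipschitz. This leaves open whether the algebra of the modules has any effect on the function being estimated. \emph{Can a confidence band ever show that the modules behind it are more complicated than sums of intervals?} There are two reasons for doubt. A landscape sees only the barcodes on diagonal lines, and averages of simple landscapes might imitate a complicated one.

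We answer this question for every number of parameters and levels (Table \ref{tab}). Our main contributions are: (i) a proof that mean landscapes in three parameters detect \emph{large indecomposable summands}, with a margin independent of their size (Theorem \ref{thm:big}); (ii) a \emph{universality theorem}, by which the possible mean landscapes determine the finite field or number field of coefficients (Theorem \ref{thm:field}); (iii) constructions showing that \emph{fewer parameters or levels do not suffice} (Theorem \ref{thm:blind}); and (iv) explicit \emph{tests of interval decomposability} based on bands (Section \ref{sec:tests}).

\begin{table}[h]
\centering
\caption{\textbf{What a band for the mean landscape can detect.}}\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
Parameters & Levels & Large indecomposables & Coefficient field\\
\midrule
any & any single level & no & no\\
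$d\le2$ & all & no & no\\
$d\ge3$ & first two & yes & no\\
$d\ge3$ & first three, or more & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier work is by Loiseaux, Carri\`ere and Blumberg \cite{LCB22}. They match bars on neighboring diagonal lines to build an interval decomposable module with approximately the same diagonal barcodes as a given module, and suitable matchings are known to exist in two parameters. Theorem \ref{thm:blind}(b) is an exact form of their idea. Our results show that in three parameters no such approximation exists in general, even if one allows summands of any bounded dimension and averages over modules. Asashiba et al.\ \cite{ABE22} decide interval decomposability given the module itself. One-parameter landscapes are characterized in \cite{BBE22}, and metric and reconstruction properties of multiparameter landscapes are developed in \cite{FMN26}. We know of no earlier work on which algebraic hypotheses a mean landscape can refute.

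\section{Background}

We fix our conventions and then state the question precisely.

\subsection{Persistence Modules and Landscapes}

\textbf{Modules.} A module $M$ over a field $\F$ is a functor from $\R^d$, with the product order, to $\F$-vector spaces. All modules vanish outside the box $[0,T]^d$. We write $\rk_M(x,y)$ for the rank of $M(x)\to M(y)$. We use three classes of modules.
\begin{itemize}
\item $\FP_\F$ consists of the \emph{finitely presented} modules. Such a module is given by a finite grid of half-open cells in $[0,T)^d$ and a finite-dimensional representation of the poset of cells.
\item An \emph{interval decomposable} module is a direct sum of indicator modules of order-convex connected sets. Its rank $\rk_M(x,y)$ is the number of summands that contain the box $[x,y]$. If all the sets are boxes, it is \emph{rectangle decomposable}.
\item $\D_\F(r)$ consists of the direct sums of modules of pointwise dimension at most $r$, with no finiteness assumption. Interval decomposable modules lie in $\D_\F(1)$. A finitely presented module outside $\D_\F(r)$ has an indecomposable summand of dimension greater than $r$ at some point.
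\end{itemize}

\noindent\textbf{Landscapes.} Let $\one=(1,\dots,1)$ and $\rk_M(z;h)=\rk_M(z-h\one,z+h\one)$.

\begin{definition}[Landscape \cite{Bub15,Vip20}]
The $k$th \emph{level} of the landscape of $M$ is $\lambda^M_k(z)=\sup\{h\ge0:\rk_M(z;h)\ge k\}$, with $\sup\emptyset=0$.
\end{definition}

Thus $\rk_M(z;h)\ge k$ if $h<\lambda_k^M(z)$, and $\rk_M(z;h)<k$ if $h>\lambda^M_k(z)$. Each level is $1$-Lipschitz for the $\ell^\infty$ metric and vanishes on the boundary of the box. If $M$ is finitely presented, then $t\mapsto\lambda^M_k(z+t\one)$ is the $k$th largest of the functions $\max\{0,\min\{t-b,e-t\}\}$, where $[b,e)$ runs over the bars of $M$ on that line.

\subsection{Confidence Bands as Tests}

A \emph{random module} $N$ is a module-valued map on a probability space such that every $\lambda_k^N(z)$ is a random variable. Its \emph{mean landscape} is $\mu_k(z)=\E\lambda^N_k(z)$. For $1\le K\le\infty$ put $\|\mu\|_K=\sup_{k\le K}\sup_z|\mu_k(z)|$.

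\begin{definition}
For a class $\mathcal C$ of modules, $\Mean_K(\mathcal C)$ is the $\|\cdot\|_K$-closure of the set of the first $K$ levels of mean landscapes of random modules with values in $\mathcal C$. A band \emph{refutes} $\mathcal C$ if it contains no element of $\Mean_K(\mathcal C)$.
\end{definition}

A band that covers $\mu$ can refute $\mathcal C$ only if $\mu\notin\Mean_K(\mathcal C)$. In that case it does so once it is narrow enough. The bands of \cite{GMW25} apply to any fixed level, and hence to finitely many levels by a union bound. Our question is therefore how $\Mean_K(\mathcal C)$ depends on $\mathcal C$.

\section{What Landscapes Cannot Detect}

We begin with the negative entries of Table \ref{tab}. They hold module by module, so they apply to every test based on the levels in question.

\begin{theorem}[Indistinguishable Modules]\label{thm:blind}
Let $M\in\FP_\F$ and let $\F'$ be any field.
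\begin{enumerate}
\item[(a)] For each $k$, some rectangle decomposable $N\in\FP_{\F'}$ has $\lambda^N_k=\lambda^M_k$.
\item[(b)] If $d\le2$, some interval decomposable $N\in\FP_{\F'}$ has $\lambda_k^N=\lambda_k^M$ for all $k$.
\item[(c)] Some $N\in\FP_{\F'}$ has $\lambda^N_1=\lambda^M_1$ and $\lambda_2^N=\lambda_2^M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For each pair of cells $p\le q$ with $\rk_M(p,q)\ge k$, take $k$ copies of the half-open box from the lower corner of $p$ to the upper corner of $q$. Let $N$ be the direct sum. Both $\rk_M(x,y)\ge k$ and $\rk_N(x,y)\ge k$ hold exactly when one of these boxes contains $x$ and $y$.

(b) The case $d=1$ is the barcode. For $d=2$, write points as $(t+y,t-y)$, so that $(y,t)\le(y',t')$ means $t'-t\ge|y'-y|$. Call $y$ \emph{critical} if its diagonal line passes through a grid vertex. Between consecutive critical values, all lines cross the same chain of cells. Their bars therefore form families $[b(y),e(y))$, where $b$ and $e$ each follow one grid line and have slope $\pm1$.

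As $y$ tends to a critical value from either side, some cells of the chain shrink to points, and the critical line crosses the remaining ones. So its barcode consists of the nonempty limits of these families. At each critical value, glue the families on the two sides along a bijection between their nonempty limits that pairs equal bars. We obtain finitely many pairs of $1$-Lipschitz functions $b,e$, each defined on an interval $[\alpha,\beta]$, with $b<e$ in the interior and $b=e$ at the ends. For each pair, let
\[X=\{(y,t):\alpha<y<\beta,\ b(y)\le t<e(y)\}.\]
This set is connected. It is a union of cells, because its boundary lies on grid lines. To see that it is convex, let $(y_1,t_1)\le(y,t)\le(y_2,t_2)$ with the outer points in $X$, and let $y^*$ be the point of $[\alpha,\beta]$ nearest to $y$. Then
\[b(y^*)\le t_1+|y-y_1|\le t\le t_2-|y_2-y|<e(y^*).\]
Hence $y^*$ is interior, so $y=y^*$ and $(y,t)\in X$. The direct sum of the indicator modules of these sets has the same diagonal barcodes as $M$.

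(c) Choose a basis of $M(q)$ for each cell $q$. Let $X(p)$ be the finite set of lines in $M(p)$ spanned by nonzero images of basis vectors from cells $q\le p$. Let $N(p)$ be the $\F'$-space with basis $X(p)$. For $p\le p'$, send a line to its image in $X(p')$, or to $0$ if it is killed. This defines a module, and $\rk_N(p,p')$ is the number of distinct nonzero image lines. These lines span the image of $M(p)\to M(p')$. Therefore $\min\{\rk_N,2\}=\min\{\rk_M,2\}$.
\end{proof}

\section{Universality of Mean Landscapes in Three Parameters}

Throughout this section $d\ge3$. We show that every obstruction not excluded by Theorem \ref{thm:blind} occurs, and that it survives averaging and approximation.

\begin{theorem}[Large Indecomposable Summands]\label{thm:big}
There are absolute constants $c,C>0$ such that the following hold for all fields $\F,\F'$ and all $r\ge1$.
\begin{enumerate}
\item[(a)] Some $M\in\FP_\F$ satisfies $\|\mu-\lambda^M\|_2\ge T/(8r+8)^6$ for all $\mu\in\Mean_2(\D_{\F'}(r))$.
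\item[(b)] There are $M\in\FP_\F$ and a set $Z$ of at most $C$ pairs $(k,z)$ such that
\[\max_{(k,z)\in Z}|\mu_k(z)-\lambda^M_k(z)|\ge cT\qquad\text{for all }\mu\in\Mean_\infty(\D_{\F'}(r)).\]
\end{enumerate}
\end{theorem}

Here $\|\cdot\|_2$ is the uniform norm on the first two levels. The margin in (b) is independent of $r$, which is impossible with a bounded number $K$ of levels. Indeed, by Arzel\`a--Ascoli, finitely many modules give an $\varepsilon$-net for the first $K$ levels of all landscapes from $\FP_\F$, and they all lie in some $\D_\F(r)$.

Part (b) also bounds the sample size. Take $n$ independent copies of a random module whose mean is within $cT/2$ of $\lambda^M$. By Hoeffding's inequality, the band of half-width $cT/5$ around the sample mean covers the mean on $Z$ with probability at least $1-2Ce^{-8nc^2/25}$. When it covers, it refutes $\D_{\F'}(r)$. The number of samples needed is thus independent of $r$.

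We say that $\F$ \emph{embeds locally} in $\F'$ if, for every finite $S\subset\F$ containing $0$ and $1$, some injection $\phi:S\to\F'$ fixes $0$ and $1$ and preserves all relations $a+b=s$ and $ab=s$ among elements of $S$. If $\F$ is finite, this is the same as an embedding. The same holds for a number field: local embeddings force characteristic zero and produce a root of the minimal polynomial of a primitive element.

\begin{theorem}[Universality]\label{thm:field}
Let $3\le K\le\infty$. Then $\Mean_K(\FP_\F)\subseteq\Mean_K(\FP_{\F'})$ if and only if $\F$ embeds locally in $\F'$.
\end{theorem}

In particular, the sets of mean landscapes over $\mathbb Q,\F_2,\F_3,\F_5,\dots$ are pairwise incomparable, and non-isomorphic number fields give different sets. By Theorem \ref{thm:blind}, all these sets coincide when $K\le2$ or $d\le2$.

We need three lemmas to prove these theorems. The first handles averaging. A landscape has extreme slopes, so deviations from it cannot cancel in the mean.

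\begin{lemma}\label{lem:rigid}
Let $t_0<\dots<t_n$. Let $f$ be a function with $f(t_0)=0$ that, on each $[t_{i-1},t_i]$, is either zero or affine with slope $\pm1$. Let $g$ be a random nonnegative $1$-Lipschitz function with $g(t_0)=0$ and $|\E g(t_i)-f(t_i)|\le\varepsilon$ for all $i$. Then $\E|g(t_n)-f(t_n)|\le2n\varepsilon$.
\end{lemma}

\begin{proof}
Put $\Delta_i=g(t_i)-f(t_i)$. If $f$ has slope $\pm1$ on $[t_{i-1},t_i]$, then $\Delta_i-\Delta_{i-1}$ has a deterministic sign, so $\E|\Delta_i-\Delta_{i-1}|\le2\varepsilon$. If $f$ is zero there, then $\Delta_i\ge0$, so $\E|\Delta_i|\le\varepsilon$. The claim follows by induction.
\end{proof}

The second lemma stores linear algebra in a landscape and recovers it from any nearby mean. A \emph{configuration} of size $m$ is a finite-dimensional space $V$ with subspaces $U_1,\dots,U_m$ and $W_1,\dots,W_m$. For $I,J\subseteq[m]=\{1,\dots,m\}$, put
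\[U_I=\sum_{i\in I}U_i,\qquad W_J=\bigcap_{j\in J}W_j,\qquad\rho(I,J)=\rk(U_I\to V/W_J).\]
A \emph{run} is a nonempty set of consecutive indices. Given $K$, the \emph{admissible} $I$ are the runs with $\dim U_I<K$, and the admissible $J$ are the runs with $\codim W_J<K$.

\begin{lemma}[Encoding]\label{lem:encode}
Given $2\le K\le\infty$ and a configuration of size $m$ over $\F$, there are $M\in\FP_\F$ and a set $Z$ of pairs $(k,z)$ with $k\le K$, of size bounded in terms of $m$ alone, with the following property. Let $N$ be a random module over any field $\F'$ whose mean is within $\varepsilon$ of $\lambda^M$ on $Z$. Outside an event of probability at most $(8m)^6\varepsilon/T$, there is an $\F'$-space $V'$ with subspaces $U'_I$ and $W'_J$, for admissible $I$ and $J$, such that:
\begin{enumerate}
\item[(1)] $U'_I$ increases with $I$, and $W'_J$ decreases with $J$;
\item[(2)] $\dim U'_I\le\dim U_I$ and $\codim W'_J\le\codim W_J$;
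\item[(3)] $\rk(U'_I\to V'/W'_J)=\rho(I,J)$;
\item[(4)] if $N\in\D_{\F'}(r)$, then $V'=\bigoplus_\alpha V'_\alpha$ with $\dim V'_\alpha\le r$, and every $U'_I$ and $W'_J$ is the sum of its intersections with the $V'_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat $d=3$. For larger $d$, extend $M$ constantly in the extra coordinates on $[0,T)^d$, and restrict $N$ along $x\mapsto(x_1,x_2,x_3,\dots,x_3)$. This restriction commutes with landscapes and direct sums. After scaling and translating, the box is $[-m,3m]\times[-2m,2m]\times[-3m,m]$, so $T=4m$.

\smallskip\noindent\emph{The module.} Let
\[a_i=(i-m-1,\,-i-m,\,-3m),\qquad b_j=(3m,\,j,\,m+1-j).\]
Put $I(x)=\{i:a_i\le x\}$ and $J(x)=\{j:x<b_j\}$, where $<$ is strict in every coordinate. Let $M(x)$ be the image of $U_{I(x)}$ in $V/W_{J(x)}$, with maps induced by the identity of $V$. This is in the style of Miller's fringe presentations \cite{Mil25}. The module vanishes outside the box, is constant on half-open unit cells, and satisfies $\rk_M(x,y)=\rho(I(x),J(y))$.

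For runs $I=[p,q]$ and $J=[p',q']$, and for $s\in\frac14\Z$, define
\begin{align*}
x_I(s)&=(q-m-\tfrac12,\ -p-m+\tfrac12,\ s),&-3m+\tfrac12&\le s\le-\tfrac12,\\
y_J(s)&=(s,\ p'-\tfrac12,\ m+\tfrac12-q'),&\tfrac12&\le s\le3m-\tfrac12.
\end{align*}
Then $x_I(s)\le0\le y_J(s')$. On the open cube of radius $\frac12$ around $x_I(s)$ we have $I(x)=I$ and $J(x)=[m]$. On the one around $y_J(s)$ we have $I(x)=[m]$ and $J(x)=J$.

The third parameter allows every $I$ to meet every $J$ along a diagonal. With $\ell=p+p'+m-1\in[m+1,3m-1]$, the points
\begin{equation}\label{eq:pair}
x=x_I(m+\tfrac12-q'-\ell),\qquad y=y_J(q-m-\tfrac12+\ell)
\end{equation}
lie in the stated ranges and satisfy $y=x+\ell\one$.

\smallskip\noindent\emph{Ranks of $N$.} Let $\delta=\frac1{10}$. For admissible $I$ and $J$, consider the following pairs $(z,h)$, which we call \emph{probes}:
\begin{itemize}
\item $z=x_I(s)$ or $z=y_J(s)$, with $h=\delta$ or $h=\delta+\frac14$;
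\item $z=\frac12(x+y)$ and $h=\frac\ell2+\delta$, with $x,y$ as in \eqref{eq:pair}.
\end{itemize}
There are at most $48m^3+m^4\le49m^4$ probes. For each, $\rk_M(z;\cdot)$ is constant on $[h-\delta,h+\delta]$, with a value $k<K$. This value is $\rho(I,[m])$, $\rho([m],J)$ or $\rho(I,J)$, respectively. Hence $\lambda^M_{k+1}(z)\le h-\delta$, and $\lambda^M_k(z)\ge h+\delta$ if $k\ge1$. It follows that $\rk_N(z;h)=k$ whenever $|\lambda_j^N(z)-\lambda_j^M(z)|<\delta$ for the positive $j\in\{k,k+1\}$.

Each probe has $z\in\frac14\Z^3$. So the bars of $M$ on the line $z+t\one$ have endpoints in $\frac14\Z$, and the landscape on this line has breakpoints in $\frac18\Z$. The line enters the box at most $32m$ steps of length $\frac18$ before $z$. Let $Z$ consist of the points so visited, at the levels $j$ above, over all probes. Lemma \ref{lem:rigid} gives $\E|\lambda^N_j(z)-\lambda^M_j(z)|\le64m\varepsilon$. By Markov's inequality, $N$ and $M$ have the same rank at all probes outside an event of probability at most
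\[49m^4\cdot2\cdot640m\varepsilon\le(8m)^6\varepsilon/T.\]

\smallskip\noindent\emph{Recovering the configuration.} Suppose that all these ranks agree. Let $\widetilde N(x)$ be the image of $N(x-\delta\one)\to N(x+\delta\one)$. This is a module with $\rk_{\widetilde N}(x,y)=\rk_N(x-\delta\one,y+\delta\one)$. The spaces $\widetilde N(x_I(s))$ all have dimension $\rho(I,[m])$, and
\[\rk_{\widetilde N}\big(x_I(s),x_I(s+\tfrac14)\big)\ge\rk_N\big(x_I(s);\delta+\tfrac14\big)=\rho(I,[m]).\]
So the maps between them are isomorphisms. Likewise, the spaces $\widetilde N(y_J(s))$ have dimension $\rho([m],J)$ and are joined by isomorphisms. Therefore
\[V'=\widetilde N(0),\qquad U'_I=\operatorname{Im}\big(\widetilde N(x_I(s))\to V'\big),\qquad W'_J=\ker\big(V'\to\widetilde N(y_J(s))\big)\]
do not depend on $s$, and (2) holds. Property (1) holds because $x_I(s)$ increases with $I$ and $y_J(s)$ decreases with $J$. For (3), choose the points \eqref{eq:pair}. The rank in question is $\rk_{\widetilde N}(x,y)=\rk_N(\frac{x+y}2;\frac\ell2+\delta)=\rho(I,J)$. Finally, the construction commutes with direct sums and $\dim\widetilde N(0)\le\dim N(\delta\one)$. Applying this to each summand gives (4).
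\end{proof}

The third lemma is the special case of a matrix. Rectangular matrices may be padded with zeros.

\begin{lemma}\label{lem:matrix}
Let $A$ be an $m\times m$ matrix over $\F$, and let $K\ge2$. There is $M\in\FP_\F$ with the following property. If a random module $N$ over $\F'$ has mean $\mu$ with $\|\mu-\lambda^M\|_K<T/(8m)^6$, then some matrix $A'$ over $\F'$ satisfies:
\begin{enumerate}
\item[(1)] $A'$ has zeros in exactly the same positions as $A$;
\item[(2)] each run of rows or columns of rank less than $K$ in $A$ has no larger rank in $A'$;
\item[(3)] if $N$ takes values in $\D_{\F'}(r)$ and $A$ has a row without zeros, then $\rk A'\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the column space of $A$. Let $U_i$ be the span of column $i$, and let $W_j\subseteq V$ be the kernel of the $j$th coordinate. Then $\dim U_I$ and $\codim W_J$ are the ranks of the corresponding columns and rows, and singletons are admissible. The conclusion of Lemma \ref{lem:encode} holds with positive probability. Choose a vector $v_i$ spanning $U'_i$ and a functional $\varphi_j$ with kernel $W'_j$, either of which may be zero. Put $A'_{ji}=\varphi_j(v_i)$. Then (1) and (2) follow from (1)--(3) of Lemma \ref{lem:encode}.

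For (3), each $v_i$ lies in a single $V'_\alpha$, and each $\varphi_j$ vanishes on all but at most one $V'_\alpha$. A row without zeros therefore places all the $v_i$ in the same $V'_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:big}(a)]
Apply Lemma \ref{lem:matrix} with $K=2$ to the triangular matrix of ones of size $r+1$. Any $A'$ with the same zeros is invertible, which contradicts (3).
\end{proof}

For part (b) the size of the configuration must stay bounded as $r$ grows. We use the classical von Staudt encoding of products by subspaces, applied to a group that has approximate finite-dimensional representations but too few exact ones. Such groups are used in this way in matroid theory \cite{KPY23,KY22}.

\begin{proof}[Proof of Theorem \ref{thm:big}(b)]
Let $\Gamma=\langle a,t\mid R\rangle$ with $R=ta^2t^{-1}a^{-3}$. We use two published facts.

First, $\Gamma$ is not Hopfian \cite{BS62}. Finitely generated linear groups are residually finite, and finitely generated residually finite groups are Hopfian \cite{Mal40}. So there is a word $w\ne1$ in $\Gamma$ that acts trivially in every finite-dimensional representation of $\Gamma$ over every field.

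Second, $\Gamma$ is sofic \cite[\S4]{Pes08}. Hence there are $n$ and permutations $a,t$ of $[n]$ for which $R$ moves at most $n/(5r)$ points and $w$ moves at least $n/2$ points. For a word $u$, let $X_u$ be the corresponding permutation matrix over $\F$. Since $\rk(X_u-1)$ is $n$ minus the number of cycles,
\begin{equation}\label{eq:sofic}
\rk(X_R-1)\le\frac n{5r},\qquad\rk(X_w-1)\ge\frac n4.
\end{equation}

\smallskip\noindent\emph{The configuration.} Let $\Omega$ consist of the empty word $e$, the letters $a^{\pm1},t^{\pm1}$, and all prefixes of $R$ and $w$, including these two words. Let $V=(\F^n)^3$, with coordinate inclusions $\iota_i$ and their images $H_i$. For $u\in\Omega$ and $i<j$, let $G_{ij}(u)=\{\iota_i\xi-\iota_jX_u\xi:\xi\in\F^n\}$. The space $G_{12}(v)+G_{23}(u)$ is the kernel of $(\xi_1,\xi_2,\xi_3)\mapsto X_uX_v\xi_1+X_u\xi_2+\xi_3$. Restricting this map to $G_{13}(s)$ gives
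\begin{equation}\label{eq:staudt}
\dim\big(G_{12}(v)+G_{23}(u)+G_{13}(s)\big)=2n+\rk(X_uX_v-X_s).
\end{equation}
List the sums of all subfamilies of the $H_i$ and $G_{ij}(u)$ as $E_1,\dots,E_m$. The number $m=2^{3+3|\Omega|}$ is an absolute constant, and the list contains $0$ and $V$. Apply Lemma \ref{lem:encode} with $U_i=W_i=E_i$ and $K=\infty$, and set $c=(8m)^{-6}$. Suppose that some random module in $\D_{\F'}(r)$ has mean at distance less than $cT$ from $\lambda^M$ on $Z$. We then obtain $V'$, $U'_I$ and $W'_J$.

\smallskip\noindent\emph{Recovering the subspaces.} Let $V''$ and $E'_i$ be the images of $U'_{[m]}$ and $U'_i$ in $V'/W'_{[m]}$. By (3), $\dim V''=\dim V$ and $\dim E_i'=\dim E_i$. The map $V''\to V'/W'_j$ has rank $\codim E_j$, and it kills $E'_j$ because $\rho(\{j\},\{j\})=0$. Its kernel is therefore exactly $E'_j$. Its rank on $E'_i$ is $\rho(\{i\},\{j\})$, so
\[\dim(E'_i+E'_j)=\dim(E_i+E_j)\qquad\text{for all }i,j.\]
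Thus $E_i\mapsto E'_i$ preserves dimensions and inclusions. Since the list is closed under sums, it preserves sums as well. By (4), $V''$ is a direct sum of blocks of dimension at most $r$, and every $E_i'$ splits along the blocks.

\smallskip\noindent\emph{Recovering the matrices.} It follows that $V''=H'_1\oplus H'_2\oplus H'_3$, and that $G'_{ij}(u)$ is a complement to both $H'_i$ and $H'_j$ in their sum. So $G'_{ij}(u)=\{\xi-Y^{ij}_u\xi:\xi\in H'_i\}$ for an isomorphism $Y^{ij}_u:H'_i\to H'_j$ that respects the blocks. The computation \eqref{eq:staudt} applies to these spaces too, and gives
\[\rk(Y^{23}_uY^{12}_v-Y^{13}_s)=\rk(X_uX_v-X_s).\]
In particular, $Y^{23}_eY^{12}_v=Y^{13}_v$ and $Y^{23}_uY^{12}_e=Y^{13}_u$. The automorphisms $Y_u=(Y^{13}_e)^{-1}Y^{13}_u$ of $H'_1$ therefore satisfy
\[Y_e=1,\qquad\rk(Y_uY_v-Y_s)=\rk(X_uX_v-X_s)\quad(u,v,s\in\Omega).\]
By induction on prefixes, $Y_u$ is the word $u$ evaluated at $Y_a$ and $Y_t$. Taking $v=s=e$ shows that \eqref{eq:sofic} holds with $Y$ in place of $X$. So $Y_R\ne1$ on at most $n/(5r)$ blocks. Every other block is a representation of $\Gamma$, and $Y_w=1$ on it. Hence $\rk(Y_w-1)\le n/5$, a contradiction.
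\end{proof}

Theorem \ref{thm:field} is in the spirit of Mn\"ev's universality theorem \cite{Mne88}. The usual encodings use a three-dimensional space, which would cost a fourth level. We work on the projective line instead.

\begin{proof}[Proof of Theorem \ref{thm:field}]
Suppose that $\F$ embeds locally in $\F'$, and let $M\in\FP_\F$. Write the maps between its cells as matrices. Let $S$ contain $0$, $\pm1$, the entries, and all intermediate values in computing the composites and the minors of these matrices. Applying $\phi$ entrywise preserves the commutativity relations and the vanishing or nonvanishing of each minor. We get a module over $\F'$ with the same ranks, and hence the same landscape. This proves the inclusion.

Conversely, assume the inclusion. Then Lemma \ref{lem:matrix}, with $K=3$, gives a matrix $A'$ over $\F'$ for every matrix $A$ over $\F$. We use two choices of $A$.

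\smallskip\noindent\emph{Characteristic two.} If $\F$ has characteristic two, take
\[A=\begin{pmatrix}1&0&1&1&0\\0&1&1&0&1\\1&1&0&1&1\\1&0&1&0&1\\0&1&1&1&0\end{pmatrix}.\]
Rows $1$--$3$, rows $3$--$5$, columns $1$--$3$ and columns $3$--$5$ each have rank two. Scale the rows and columns of $A'$ so that the nonzero entries of row $3$ and column $3$ equal $1$. Since $A'_{33}=0$, row $3$ is a multiple of the difference of rows $1$ and $2$, and also of the difference of rows $4$ and $5$. This gives $A'_{11}=A'_{14}$ and $A'_{41}=-A'_{54}$. The same argument for columns gives $A'_{11}=A'_{41}$ and $A'_{14}=A'_{54}$. Hence $A'_{54}=-A'_{54}$, and $\F'$ has characteristic two.

\smallskip\noindent\emph{Sums and products.} Now let $\F$ be arbitrary. Let $S\subset\F$ be finite and contain $0$ and $\pm1$, and let $P=S\cup\{\infty\}\subset\mathbb P^1(\F)$. Let $G$ consist of the maps $x\mapsto ax$ and $x\mapsto a-x$ for nonzero $a\in S$. It contains the identity. Choose representatives $\hat u\in\F^2$ of the points and $\hat g\in GL_2(\F)$ of the maps.

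The matrix $A$ has two runs of columns, indexed by $(1,u)$ and $(2,u)$ for $u\in P$. It has one run of rows for each $g\in G$, indexed by $(g,p)$ for those $p\in P$ with $g(p)\in P$. These $p$ always include $0$ and $\infty$. The entries are
\[A_{(g,p),(1,u)}=\det(\hat p,\hat u),\qquad A_{(g,p),(2,u)}=\det(\hat g\hat p,\hat u).\]
They are linear in $\hat p$ and in $\hat u$, so each of these runs has rank at most two. They vanish exactly when $u=p$ and when $u=g(p)$, respectively.

Let $C_i$ be the span of the columns $(i,u)$ of $A'$. The zeros in the rows $(\mathrm{id},p)$ show that these columns are nonzero and pairwise non-proportional. So $\dim C_i=2$, and the columns define injections $\psi_i:P\to\mathbb P(C_i)$.

Let $\pi_g$ project the column space of $A'$ onto the rows of the run $g$. Its image has dimension at most two. The coordinates $(g,0)$ and $(g,\infty)$ have different one-dimensional kernels on $C_i$, so $\pi_g$ maps each $C_i$ isomorphically onto this image. The resulting isomorphism $\tau_g:C_1\to C_2$ preserves each coordinate $(g,p)$. It therefore carries the kernel $\psi_1(p)$ to the kernel $\psi_2(g(p))$.

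Identify $\mathbb P(C_1)$ with $\mathbb P^1(\F')$ so that $\psi_1$ fixes $0$, $1$ and $\infty$, and write $\phi=\psi_1$. The M\"obius map $g'=\tau_{\mathrm{id}}^{-1}\tau_g$ satisfies
\[g'(\phi(p))=\phi(g(p))\qquad\text{whenever }p,g(p)\in P.\]
For $g(x)=ax$, the values at $0,1,\infty$ force $g'(x)=\phi(a)x$. So $\phi$ preserves products. For $g(x)=s-x$, the values at $0,s,\infty$ force $g'(x)=\phi(s)-x$. So $\phi$ preserves the relations $a+b=s$ with $s\ne0$.

It remains to treat $a+b=0$. If $\F$ has characteristic two, then $a=b$, and the first matrix applies. Otherwise $\phi(-1)^2=1$ and $\phi(-1)\ne1$, so $\phi(-1)=-1$ and $\phi(b)=\phi(-1)\phi(a)=-\phi(a)$.
\end{proof}

\section{Testing Interval Decomposability: Method and Examples}\label{sec:tests}

The constants above are very small. For interval decomposability there are short certificates with much better margins. They resemble the chained Bell inequalities \cite{BC90}: they are linear, so they pass from individual modules to the mean.

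\medskip\noindent\textbf{Three Parameters.} Let $d=3$ and scale so that $T=8$. Put
\[z_1=(4,6,2),\quad z_2=(2,6,4),\quad z_3=(2,4,6),\quad z_4=(4,2,6),\quad z_5=(6,2,4).\]
Let $w_i=\frac12(z_i+z_{i+1})$, with $z_6=z_1$, and define
\[S(\lambda)=\sum_{i=1}^5\lambda_1(z_i)-\sum_{i=1}^4\lambda_2(w_i)-\lambda_1(w_5).\]

\begin{proposition}\label{prop:three}
Every module has $S\le10$, and some finitely presented module attains this value. Every interval decomposable module has $S\le9$.
\end{proposition}

\begin{proof}
Each $z_i$ is at distance $2$ from the boundary, so $S\le10$. Let $N$ be interval decomposable and let $h_0=\min_i\lambda^N_1(z_i)$. If $h_0\le1$, then $S\le9$. Otherwise take $1<h<h_0$. Some summand $X_i$ contains the cube of radius $h$ around $z_i$. For $i\le4$, both $X_i$ and $X_{i+1}$ contain the cube of radius $h-1$ around $w_i$. If they are different summands for some such $i$, then $\lambda^N_2(w_i)\ge h-1$. If not, then $X_1=X_5$. Since
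\[z_5-h\one\le w_5-(h-1)\one,\qquad w_5+(h-1)\one\le z_1+h\one,\]
convexity gives $\lambda_1^N(w_5)\ge h-1$. Letting $h\uparrow h_0$, we get $S\le8+h_0-(h_0-1)=9$.

For equality, cut the box into eight cells indexed by $\{0,1\}^3$. Put $0$ on the cells $000$ and $111$, and $\F$ on the other six. Let the map $100\to110$ be zero, and let the other five maps between these six cells be identities. (For modules of this kind, see \cite[\S4.2]{ABE22}.) Then $\lambda_1(z_i)=2$ for all $i$, $\lambda_2=0$, and $\lambda_1(w_5)=0$.
\end{proof}

The landscape of this module is thus at distance at least $T/80$ from every mean of interval decomposable landscapes. Moreover, for any random module, the event $\{S>9\}$ has probability at least $S(\mu)-9$. This justifies Algorithm \ref{alg} whenever its band covers the mean.

\begin{algorithm}
\caption{Lower Confidence Bound for Non-Decomposability}\label{alg}
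\begin{algorithmic}[1]
\Require Landscapes of $n$ independent modules on $[0,8]^3$, error level $\alpha$
\Ensure A lower confidence bound $\hat p$ for the probability that the module is not interval decomposable
\State Compute bands $[\ell_k,u_k]$ for $\mu_k$, $k=1,2$, each with error level $\alpha/2$
\State Set $\hat p=\max\big\{0,\ \sum_{i=1}^5\ell_1(z_i)-\sum_{i=1}^4u_2(w_i)-u_1(w_5)-9\big\}$
\State Reject interval decomposability if $\hat p>0$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Two Parameters and Two Normalizations.} Theorem \ref{thm:blind}(b) concerns one fixed normalization of the axes, as used in \cite{GMW25}. A second normalization is enough to escape it. Rescaling the axes gives Vipond's weighted landscapes \cite{Vip20},
\[\lambda^v_k(z)=\sup\{h\ge0:\rk(z-hv,z+hv)\ge k\}.\]
Let $d=2$, $T=18$, $v=(3,1)$ and $v'=(1,3)$, and define
\[S'=\lambda_1^v(9,9)+\lambda_1^{v'}(9,9)+\lambda_1^{v'}(6,12)-\lambda_2^{v'}(6,9)-\lambda_2^{v'}(7,12)-\lambda_1^{v'}(12,6).\]

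\begin{proposition}
Every module has $S'\le8$, and some finitely presented module attains this value. Every interval decomposable module has $S'\le7$.
\end{proposition}

\begin{proof}
The first three terms are at most $3$, $3$ and $2$. Let $N$ be interval decomposable, and let $\eta_0$ be the largest shortfall from these three bounds. We may assume $\eta_0<1$. For $\eta_0<\eta<1$, there are summands $X_1,X_2,X_3$ containing, respectively,
\begin{gather*}
[3\eta,18-3\eta]\times[6+\eta,12-\eta],\qquad[6+\eta,12-\eta]\times[3\eta,18-3\eta],\\
[4+\eta,8-\eta]\times[6+3\eta,18-3\eta].
\end{gather*}
Let $Q(z)$ be the box with corners $z\pm(1-\eta)v'$. Then $Q(6,9)\subset X_1\cap X_3$ and $Q(7,12)\subset X_2\cap X_3$. If the three summands coincide, then by convexity they contain $Q(12,6)$, which lies between $(6+\eta,3\eta)$ and $(18-3\eta,12-\eta)$. In every case, one of the subtracted terms is at least $1-\eta$. Letting $\eta\downarrow\eta_0$ gives $S'\le7$.

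For equality, use a $3\times3$ grid of cells of side $6$. Put $\F^2$ in the center, $\F$ in its four neighbors and in the top left corner, and $0$ elsewhere. The left and bottom cells map to the center by the first and second basis vectors. The center maps to the top cell by $(\xi_1,\xi_2)\mapsto\xi_1+\xi_2$, and to the right cell by $(\xi_1,\xi_2)\mapsto\xi_1$. The two maps through the top left corner are identities. The six terms of $S'$ are then $3,3,2,0,0,0$.
\end{proof}

Bands under the two normalizations therefore give a lower confidence bound exactly as in Algorithm \ref{alg}.

\section{Discussion}

The limit theory for landscapes is the same in every dimension, but the set of possible means is not. With two parameters and one normalization, landscapes cannot distinguish any finitely presented module from a sum of intervals. With three parameters and three levels, their means encode the arithmetic of the coefficient field. In practice, a band intended to reveal more than interval structure needs at least two levels, together with a third parameter or a second normalization.

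Our results show what bands can certify for suitable modules. We have not measured how often the inequalities of Section \ref{sec:tests} are violated by filtrations of real data. The constant $c$ is far too small for practical use, and the exponent in Theorem \ref{thm:big}(a) is unlikely to be optimal. We also leave open whether two normalizations in two parameters give the full universality of Theorem \ref{thm:field}.

\end{document}
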